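\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,times}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent{\sf Proof.}}{\hfill$\boxtimes$\par\medskip}
\renewcommand{\phi}{\varphi}
\renewcommand{\H}{{\sf H}}
\newcommand{\K}{{\sf K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\fch}{\mathrm{fch}}
\newcommand{\Right}{\mathit{Right}}
\newcommand{\Up}{\mathit{Up}}
\newcommand{\Near}{\mathit{Near}}

\begin{document}

\title{One Spare Choice:\\ Finite Models for Coalition Know-How with Perfect Recall}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Naumov and Tao axiomatized distributed knowledge and coalition know-how under perfect recall, and conjectured that finitely many states and choices suffice. For a finite set of agents, this paper proves the conjecture and determines its cost in choices. A formula satisfiable with $k$ choices has a finite model with $k+1$ choices, and the least number of choices can be computed to within one. With two or more agents, both statements are optimal: for every $k\ge 1$, the logic of systems with at most $k$ choices is undecidable and lacks the finite model property, and the logic of the finite ones is not recursively axiomatizable. If the coalitions in the language are restricted, these failures occur exactly when the empty coalition and two incomparable coalitions remain.
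\end{abstract}

\section{Introduction}

An agent may need an instruction that she never uses. Consider a door with two states, $w_0$ (unlocked) and $w_1$ (locked), and let proposition $p$ be true only in $w_1$. Agent $a$ operates the door and sees its state. Agent $b$ sees neither the door nor the instructions given by $a$. Suppose that we want $a$ always to know how to lock the door without $b$ knowing that it is locked. In the language of Naumov and Tao~\cite{nt}, this requirement is
$$
\K_\varnothing\H_a(p\wedge\neg\K_b p).
$$
Here $\K_C$ is the distributed knowledge of coalition $C$, and $\H_C$ says that $C$ knows how to reach a goal in one step. Modality $\K_\varnothing$ ranges over all histories of the system.

The formula mentions one goal, but one instruction is not enough. If ``lock'' is the only instruction, then after any step agent $b$ can infer $p$. Now add a second instruction, ``abstain'', after which the door can be in either state. Agent $a$ still uses ``lock'', but $b$ cannot rule out that she abstained. The formula becomes true.

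This paper asks how many instructions, or {\em choices}, a satisfiable formula needs, and how this number depends on the number of states.

\subsubsection*{The Spare Choice}

The completeness proof in~\cite{nt} uses infinitely many states and infinitely many choices. Its authors conjecture that filtration can make both sets finite. Let $\ch(\phi)$ be the least number of choices in a system that satisfies $\phi$, and let $\fch(\phi)$ be the least such number among systems with finitely many states. For a fixed finite set of agents, Theorem~\ref{upper theorem} computes in exponential time, from any satisfiable formula $\phi$, a number $\kappa$ such that
$$
\kappa\le\ch(\phi)\le\fch(\phi)\le\kappa+1.
$$
Thus, the conjecture holds, and making a model finite costs at most one choice. As in the door example, the added choice is an abstention.

\subsubsection*{The Lower Bound}

These inequalities leave three possible forms for the pair $(\ch(\phi),\fch(\phi))$. Theorem~\ref{lower theorem} shows that, with two or more agents, all three occur and no algorithm tells them apart. For each $k\ge 1$ it translates a Turing machine $Z$ into a formula $\phi_Z$ with the following values.
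\begin{center}
\begin{tabular}{l|cc}
 & $\ch(\phi_Z)$ & $\fch(\phi_Z)$\\ \hline
$Z$ accepts & $k$ & $k$\\
$Z$ runs forever & $k$ & $k+1$\\
$Z$ rejects & $k+1$ & $k+1$
\end{tabular}
\end{center}
With $k+1$ choices, $\phi_Z$ has a model whose size does not depend on $Z$. With $k$ choices, it needs at least as many states as $Z$ makes steps. So saving one choice can cost more states than any computable bound allows.

This marks the limit of the completeness theorem of~\cite{nt}. That theorem extends to finite systems. Once the number of choices is bounded, however, no effective system of axioms is sound and complete for finite systems with two or more agents. This includes the binary domain of choices used in the examples of~\cite{nt}.

The lower bound uses the empty coalition and two coalitions neither of which contains the other. Theorem~\ref{tame theorem} shows that both ingredients are necessary. If either is missing from the language, then $\ch$ and $\fch$ are equal and computable.

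\subsubsection*{Literature Review}

The closest work is~\cite{nt}. The square condition in Definition~\ref{structure} is a property proved there for the canonical model. In that proof, the agents outside a coalition vote for $\bot$, and our abstention is modelled on this vote. The new points are that a single such vote can be added to the choices of an arbitrary model, and that it cannot be removed.

Coalition logic is due to Pauly~\cite{pauly}, and {\AA}gotnes and Alechina~\cite{aa} studied its epistemic extensions. Among logics of multi-step know-how, Li and Wang~\cite{lw} proved completeness over finite models with perfect recall. More recently, Areces et al.~\cite{areces} showed that satisfiability for linear plans is NP-complete, and Wang and de Haan~\cite{wdh} determined the complexity of model checking for distributed know-how. We are not aware of earlier results on the number of choices in the logic of~\cite{nt}. For ATL with strategy contexts, a bound on actions has the opposite effect to the one found here: Laroussinie and Markey~\cite{lm} showed that it makes an undecidable satisfiability problem decidable.

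Halpern and Vardi~\cite{hv} proved that temporal logic with common knowledge and perfect recall is highly undecidable for two agents; see also Dima~\cite{dima} for branching time. From~\cite{hv} we take the idea of writing a configuration along a chain of indistinguishable points and linking consecutive configurations by perfect recall. Their language has a next-time operator. The present language does not, and by Theorem~\ref{upper theorem} no such reduction exists for it when the number of choices is unrestricted.

We also use three standard tools: Pratt's elimination of types~\cite{pratt}, the copying of states to realize intersections of relations~\cite{gp}, and nested sets of possibilities in the style of van der Meyden~\cite{meyden}. The form of the result has a parallel in graph theory, where the chromatic index is one of two consecutive numbers~\cite{vizing} and it is NP-hard to say which~\cite{holyer}.

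\subsubsection*{Outline}

Section~\ref{syntax section} recalls the logic. Section~\ref{structure section} gives an equivalent semantics without histories. Sections~\ref{upper section} and~\ref{lower section} prove the upper and the lower bound. Section~\ref{tame section} treats the languages that need no spare choice.

\section{Syntax and Semantics}\label{syntax section}

We fix a finite set of agents $\A$. Constants in the $O$-notation may depend on $\A$. A coalition is a subset of $\A$. Given a set $V$, a {\em profile} of coalition $C$ is an element of $V^C$. We write $\s=_C\s'$ if two profiles agree on all members of $C$. The next three definitions are those of~\cite{nt}, with regularity built in.

\begin{definition}
A system is a tuple $(W,\{\sim_a\}_{a\in\A},V,M,\pi)$, where $W$ is a set of states, each $\sim_a$ is an equivalence relation on $W$, $V$ is a nonempty set of choices, $M\subseteq W\times V^\A\times W$ is a set of transitions, and $\pi$ assigns a subset of $W$ to each propositional variable. Relation $M$ must be regular: for all $w\in W$ and $\s\in V^\A$, it contains a triple $(w,\s,w')$.
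\end{definition}

\begin{definition}
A history of length $n\ge0$ is a sequence $h=(w_0,\s_1,w_1,\dots,\s_n,w_n)$ in which each $(w_{i-1},\s_i,w_i)$ is a transition. Its last state is denoted by $hd(h)$. For $C\ne\varnothing$, let $h\approx_C h'$ if the histories have equal length, $w_i\sim_a w'_i$ for all $i$ and all $a\in C$, and $\s_i=_C\s'_i$ for all $i$. Relation $\approx_\varnothing$ holds between any two histories.
\end{definition}

Formulae are given by $\phi::=p\mid\neg\phi\mid\phi\to\phi\mid\K_C\phi\mid\H_C\phi$. Other Boolean connectives are abbreviations, and $|\phi|$ is the length of $\phi$. For a family $\F$ of coalitions, $\Phi(\F)$ is the set of formulae that use only coalitions from $\F$. The symbol $::$ appends an element to a sequence.

\begin{definition}\label{sat}
Relation $h\Vdash\phi$ has the usual Boolean clauses, and
\begin{enumerate}
\item $h\Vdash p$ if $hd(h)\in\pi(p)$,
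\item $h\Vdash\K_C\phi$ if $h'\Vdash\phi$ whenever $h\approx_C h'$,
\item $h\Vdash\H_C\phi$ if, for some $\s\in V^C$, formula $\phi$ holds at all histories $h'::\s'::w$ with $h\approx_C h'$ and $\s=_C\s'$.
\end{enumerate}
\end{definition}

A system {\em satisfies} a formula if the formula holds at one of its histories.

\begin{definition}
Let $\ch(\phi)$ be the least integer $k$ such that a system with $k$ choices satisfies $\phi$. Let $\fch(\phi)$ be the least integer $k$ such that a system with $k$ choices and finitely many states satisfies $\phi$. Either value is $\infty$ if there is no such integer.
\end{definition}

\begin{definition}
A family of coalitions is wild if it contains $\varnothing$ and two coalitions that are incomparable under inclusion. Otherwise, it is tame.
\end{definition}

The family of all coalitions is wild exactly when $|\A|\ge2$.

\section{Recall Structures}\label{structure section}

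It is convenient to evaluate formulae at states and to express perfect recall as a condition on transitions. Fix a family of coalitions $\F$.

\begin{definition}\label{structure}
A (recall) structure over $\F$ is a tuple $(U,\{\equiv_C\}_{C\in\F},V,M,\pi)$, where $U$ and $V$ are nonempty sets of states and choices, $\pi$ is a valuation on $U$, and
\begin{enumerate}
\item each $\equiv_C$ is an equivalence relation on $U$, relation $\equiv_D$ is contained in $\equiv_C$ when $C\subseteq D$, and $\equiv_\varnothing$ is total if $\varnothing\in\F$,
\item $M\subseteq U\times V^\A\times U$ is regular,
\item {\em (square condition)} if $C\in\F$ is nonempty, $(u,\s,v)\in M$, and $v\equiv_C v'$, then there is $(u',\s',v')\in M$ such that $u\equiv_C u'$ and $\s=_C\s'$.
\end{enumerate}
\end{definition}

For formulae in $\Phi(\F)$, relation $u\vDash\phi$ has the usual clauses for variables and Boolean connectives. Let $u\vDash\K_C\phi$ if $\phi$ holds throughout the $\equiv_C$-class of $u$. Let $u\vDash\H_C\phi$ if there is $\s\in V^C$, called a {\em witness}, such that $v\vDash\phi$ for all $(u',\s',v)\in M$ with $u\equiv_C u'$ and $\s=_C\s'$. A {\em path} in a structure is defined in the same way as a history in a system.

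\begin{lemma}\label{lifting}
Let $C\in\F$ be nonempty. If $(u_0,\s_1,\dots,u_n)$ is a path and $u_n\equiv_C u'_n$, then there is a path $(u'_0,\s'_1,\dots,u'_n)$ with $u_i\equiv_C u'_i$ and $\s_i=_C\s'_i$ for all $i$.
\end{lemma}
\begin{proof}
Apply the square condition $n$ times, starting from the last transition.
\end{proof}

\begin{lemma}\label{history structure}
The histories of a system with at least one state form a structure, with relations $\approx_C$, transitions $(h,\s,h::\s::w)$, and the valuation given by last states. In this structure, $h\vDash\phi$ iff $h\Vdash\phi$ for each $\phi\in\Phi(\F)$.
\end{lemma}
\begin{proof}
If $C\neq\varnothing$, then any history $\approx_C$-related to $h::\s::w$ has the form $h'::\s'::w'$ with $h\approx_C h'$ and $\s=_C\s'$. This is the square condition. The rest is immediate from the definitions.
\end{proof}

In the converse direction, relation $\equiv_C$ must be turned into an intersection of individual relations. To do this, we split the name of each $\equiv_C$-class into shares held by the members of $C$.

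\begin{lemma}\label{realization}
For each structure with set of states $U$, there is a system with the same choices and a map $f$ from its set of states $W$ onto $U$ such that $h\Vdash\phi$ iff $f(hd(h))\vDash\phi$, for all histories $h$ and all $\phi\in\Phi(\F)$. If $U$ is finite, then $|W|\le|U|^{O(1)}$.
\end{lemma}
\begin{proof}
Take an abelian group $G$ with $|G|=|U|$. For each nonempty $C\in\F$, choose $\nu_C:U\to G$ such that $\nu_C(u)=\nu_C(u')$ iff $u\equiv_C u'$. Let $W$ consist of the pairs $(u,g)$, where $u\in U$ and $g$ has an entry $g_{C,a}\in G$ for each $C\in\F$ and $a\in C$, subject to
$$
\sum_{a\in C}g_{C,a}=\nu_C(u)\quad\mbox{for each nonempty }C\in\F.
$$
The number of entries is bounded in terms of $\A$, which gives the bound on $|W|$. The map $f(u,g)=u$ is onto. Let $(u,g)\sim_a(u',g')$ if $g_{C,a}=g'_{C,a}$ for each $C\in\F$ containing $a$. Let $(w,\s,w')$ be a transition iff $(f(w),\s,f(w'))$ is one, and let $p$ hold at $w$ iff it holds at $f(w)$. Since $f$ is onto, the transition relation is regular.

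For nonempty $C\in\F$, write $\sim_C$ for $\bigcap_{a\in C}\sim_a$. We make two observations.

(i) If $w\sim_C w'$, then $f(w)\equiv_C f(w')$, because the two sums for $C$ have the same terms.

(ii) If $f(w)\equiv_C u'$, then $w\sim_C w'$ for some $w'$ with $f(w')=u'$. Indeed, consider each nonempty $D\in\F$. If $D\subseteq C$, then $\nu_D(f(w))=\nu_D(u')$, and we keep the entries of $w$ for $D$. Otherwise, we correct the sum for $D$ by changing the entry of one agent in $D\setminus C$.

It follows that, for each $C\in\F$ and each history $h$,
\begin{equation}\label{class equation}
\{f(hd(h'))\mid h'\approx_C h\}\ \mbox{ is the $\equiv_C$-class of }f(hd(h)).
\end{equation}
For $C=\varnothing$, use histories of length zero. For $C\ne\varnothing$, one inclusion is (i). For the other, apply Lemma~\ref{lifting} to the image of $h$, and then apply (ii) to each state of the resulting path.

The lemma now follows by induction on $\phi$. The case of $\K_C$ is given by~(\ref{class equation}). For $\H_C$, note in addition that $f$ maps the $\s'$-successors of any state $w$ onto the $\s'$-successors of $f(w)$. Hence, the same profiles are witnesses on both sides.
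\end{proof}

\section{Upper Bound}\label{upper section}

\begin{theorem}\label{upper theorem}
There is an algorithm that, given a formula $\phi$ with $m$ distinct subformulae of the form $\H_C\psi$, decides in time $2^{O(|\phi|\log|\phi|)}$ whether some system satisfies $\phi$. If so, it returns an integer $\kappa\le m$ such that
$$
\kappa\le\ch(\phi)\le\fch(\phi)\le\kappa+1,
$$
and $\phi$ is satisfied by a system with $\kappa+1$ choices and $2^{O(|\phi|\log|\phi|)}$ states.
\end{theorem}

Fix $\F$ and $\phi\in\Phi(\F)$. Let $\eta_1,\dots,\eta_m$ be the subformulae of $\phi$ of the form $\H_C\psi$. Let $\Sigma$ consist of all subformulae of $\phi$, together with $\K_C\psi$ for each subformula $\H_C\psi$ with $C\ne\varnothing$.

\subsubsection*{Types}

A type records which formulae are true, how each goal is achieved, and whether the state is the target of a transition.

\begin{definition}\label{type}
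For $j\ge0$, a $j$-type is a triple $t=(X_t,\sigma_t,\rho_t)$, where $X_t\subseteq\Sigma$, $\rho_t\in\{0,1\}$, and
\begin{enumerate}
\item membership in $X_t$ obeys the truth tables of the negations and implications in $\Sigma$,
\item if $\K_C\psi\in X_t$, then $\psi\in X_t$,
\item if $\H_\varnothing\psi\in X_t$ and $\rho_t=1$, then $\psi\in X_t$,
\item $\sigma_t$ assigns a profile in $\{1,\dots,j\}^C$ to each formula $\H_C\psi\in X_t$.
\end{enumerate}
\end{definition}

We write $\psi\in t$ for $\psi\in X_t$. Let $t\simeq_C t'$ if the two types contain the same formulae $\K_D\psi$ and $\H_D\psi$ with $D\subseteq C$, functions $\sigma_t$ and $\sigma_{t'}$ agree on these formulae $\H_D\psi$, and either $C=\varnothing$ or $\rho_t=\rho_{t'}$.

\begin{definition}
Consider a structure with $\{1,\dots,j\}\subseteq V$. An assignment of a $j$-type $t_u$ to each state $u$ is correct if, for all states, all $C\in\F$, and all formulae in $\Sigma$,
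\begin{enumerate}
\item[(L1)] $p\in t_u$ iff $u\in\pi(p)$,
\item[(L2)] if $u\equiv_C u'$, then $t_u\simeq_C t_{u'}$,
\item[(L3)] if $\K_C\psi\notin t_u$, then $\psi\notin t_{u'}$ for some $u'\equiv_C u$,
\item[(L4)] if $\H_C\psi\in t_u$, $(u,\s,v)\in M$, and $\s=_C\sigma_{t_u}(\H_C\psi)$, then $\psi\in t_v$,
\item[(L5)] if $\H_C\psi\notin t_u$, then for each $\s\in V^C$ there is $(u',\s',v)\in M$ with $u'\equiv_C u$, $\s'=_C\s$, and $\psi\notin t_v$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{truth}
If an assignment is correct, then $u\vDash\psi$ iff $\psi\in t_u$, for each $\psi\in\Sigma$.
\end{lemma}
\begin{proof}
We use induction on $\psi$. Variables and Boolean connectives are covered by (L1) and Definition~\ref{type}. If $\K_C\chi\in t_u$, then $\chi$ belongs to the type of every $u'\equiv_C u$, by (L2) and item~2 of Definition~\ref{type}. If $\H_C\chi\in t_u$, then, by (L2), the type of every $u'\equiv_C u$ contains this formula and assigns it the same profile. That profile is a witness by (L4) and the induction hypothesis. The converse implications follow from (L3) and (L5).
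\end{proof}

Types can be read off any structure. For each formula $\eta_i=\H_C\psi$ true at $u$, choose a witness $\omega(u,\eta_i)$ that depends only on $i$ and the $\equiv_C$-class of $u$. Let $X_{t_u}=\{\psi\in\Sigma\mid u\vDash\psi\}$, and let $\rho_{t_u}=1$ iff $u$ is the target of a transition. We define $\sigma_{t_u}$ in one of two ways.
\begin{itemize}
\item In the {\em symbolic} assignment, $j=m$ and $\sigma_{t_u}(\eta_i)$ is the constant profile with value $i$.
\item In the {\em literal} assignment, available when $V=\{1,\dots,j\}$, we put $\sigma_{t_u}(\eta_i)=\omega(u,\eta_i)$.
\end{itemize}

\begin{lemma}\label{natural}
Both assignments produce $j$-types and satisfy (L1)--(L3). The literal assignment is correct.
\end{lemma}
\begin{proof}
If $\H_\varnothing\psi$ holds anywhere, then $\psi$ holds at the target of every transition. This gives item~3 of Definition~\ref{type}. For (L2), suppose that $u\equiv_C u'$. Then $u\equiv_D u'$ for each $D\in\F$ with $D\subseteq C$, so the relevant formulae and witnesses agree. If $C\ne\varnothing$, then $\rho_{t_u}=\rho_{t_{u'}}$ by the square condition. The remaining conditions restate the definition of $\vDash$.
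\end{proof}

\subsubsection*{Quasimodels}

We now add the choice $0$, which no type prescribes. A profile $\s\in\{0,\dots,j\}^C$ {\em activates} a formula $\H_D\psi$ at a type $t$ if $D\subseteq C$, $\H_D\psi\in t$, and $\s=_D\sigma_t(\H_D\psi)$. Extending a profile by zeros does not change the set of formulae it activates.

A type $t'$ is an {\em outcome} of $\s$ at $t$ if $\rho_{t'}=1$ and, for each formula $\H_D\psi$ activated by $\s$ at $t$, type $t'$ contains $\psi$ and, when $D\ne\varnothing$, also $\K_D\psi$.

\begin{definition}
A $j$-quasimodel is a set $Q$ of pairwise $\simeq_\varnothing$-related $j$-types, one of which contains $\phi$, such that for each $t\in Q$,
\begin{enumerate}
\item[(Q1)] if $\K_C\psi\in\Sigma\setminus X_t$, then $\psi\notin t'$ for some $t'\in Q$ with $t'\simeq_C t$,
\item[(Q2)] if $\H_C\psi\in\Sigma\setminus X_t$, then each $\s\in\{0,\dots,j\}^C$ has an outcome $t'\in Q$ at $t$ with $\psi\notin t'$,
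\item[(Q3)] each $\s\in\{0,\dots,j\}^\A$ has an outcome in $Q$ at $t$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{to quasimodel}
If a structure satisfies $\phi$, then there is an $m$-quasimodel. If this structure has a finite number $k$ of choices, then there is also a $k$-quasimodel.
\end{lemma}
\begin{proof}
Let $Q=\{t_u\mid u\in U\}$, using the symbolic assignment for the first claim and the literal one for the second. By Lemma~\ref{natural}, condition (Q1) holds and the types are pairwise $\simeq_\varnothing$-related. The latter is vacuous if $\varnothing\notin\F$.

Fix $u\in U$, a coalition $C$, and $\s\in\{0,\dots,j\}^C$. Suppose that $\s$ activates at $t_u$ two formulae whose coalitions share an agent $a$. Then their chosen witnesses agree at $a$. Indeed, in the literal case both give $a$ the same choice as $\s$ does, and in the symbolic case the two formulae are equal. Thus, some profile $\hat\s\in V^C$ extends $\omega(u,\eta)$ for every activated formula $\eta$.

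Consider any $(u',\s',v)\in M$ with $\s'=_C\hat\s$, where either $u'=u$, or $C\in\F$ and $u'\equiv_C u$. We claim that $t_v$ is an outcome of $\s$ at $t_u$. Clearly, $\rho_{t_v}=1$. Let $\eta=\H_D\psi$ be activated. Then $u'\equiv_D u$ and $\s'=_D\omega(u,\eta)$, so $v\vDash\psi$. If $D\ne\varnothing$ and $v\equiv_D v'$, then the square condition gives $(u'',\s'',v')\in M$ with $u''\equiv_D u$ and $\s''=_D\omega(u,\eta)$. Hence, $v'\vDash\psi$. Therefore, $v\vDash\K_D\psi$, and the claim follows.

For (Q3), apply the claim to a transition $(u,\hat\s,v)$, which exists by regularity. For (Q2), note that $\hat\s$ is not a witness for $\H_C\psi$ at $u$. So some transition covered by the claim has $v\nvDash\psi$.
\end{proof}

\begin{lemma}\label{from quasimodel}
If $Q$ is a $j$-quasimodel, then $\phi$ is satisfied by a structure with $|Q|$ states and $j+1$ choices.
\end{lemma}
\begin{proof}
Take states $Q$, relations $\simeq_C$, choices $\{0,\dots,j\}$, and $\pi(p)=\{t\in Q\mid p\in t\}$. Let $(t,\s,t')\in M$ iff $t'$ is an outcome of $\s$ at $t$. Condition~1 of Definition~\ref{structure} is immediate, and regularity is (Q3).

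For the square condition, let $(t,\s,t')\in M$ and $t'\simeq_C t''$, where $C\ne\varnothing$. Let $\s'$ agree with $\s$ on $C$ and be $0$ elsewhere. It suffices to show that $(t,\s',t'')\in M$. First, $\rho_{t''}=\rho_{t'}=1$. Next, suppose that $\s'$ activates $\H_D\psi$ at $t$. Then $D\subseteq C$, so $\s$ activates this formula too. If $D\ne\varnothing$, then $\K_D\psi\in t'$. Hence, $\K_D\psi\in t''$ and $\psi\in t''$. If $D=\varnothing$, then $\H_\varnothing\psi\in t''$ because $t\simeq_\varnothing t''$. Hence, $\psi\in t''$ by item~3 of Definition~\ref{type}.

Assign each type to itself. Conditions (L1), (L2), and (L4) hold by construction, and (L3) is (Q1). For (L5), apply (Q2) and extend the profile by zeros. By Lemma~\ref{truth}, the structure satisfies $\phi$.
\end{proof}

\subsubsection*{Upper Bound: Final Steps}

We now prove Theorem~\ref{upper theorem}. For $j\le m$ there are at most $2^{|\Sigma|+1}(j+1)^{m|\A|}=2^{O(|\phi|\log|\phi|)}$ many $j$-types. Start with one $\simeq_\varnothing$-class of them, and repeatedly delete any type that violates (Q1), (Q2), or (Q3) with respect to the remaining set. No member of a quasimodel contained in the class is ever deleted. Thus, a $j$-quasimodel exists iff, for some class, a type containing $\phi$ survives. This test takes time $2^{O(|\phi|\log|\phi|)}$.

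Run the test for $j=0,\dots,m$. If it always fails, then no system satisfies $\phi$, by Lemmas~\ref{history structure} and~\ref{to quasimodel}. Otherwise, let $\kappa$ be the least successful value. Lemmas~\ref{from quasimodel} and~\ref{realization} give the required finite system with $\kappa+1$ choices. Finally, a $\ch(\phi)$-quasimodel exists by Lemmas~\ref{history structure} and~\ref{to quasimodel}, so $\kappa\le\ch(\phi)$. Theorem~\ref{upper theorem} follows.

\section{Lower Bound}\label{lower section}

All Turing machines below are deterministic and are run on the empty input.

\begin{theorem}\label{lower theorem}
Let $\F$ be wild and $k\ge1$. From a Turing machine $Z$ one can compute a formula $\phi_Z\in\Phi(\F)$ such that
\begin{enumerate}
\item if $Z$ accepts after $n$ steps, then $\ch(\phi_Z)=\fch(\phi_Z)=k$, and each system with $k$ choices that satisfies $\phi_Z$ has at least $n$ states,
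\item if $Z$ runs forever, then $\ch(\phi_Z)=k$ and $\fch(\phi_Z)=k+1$,
\item if $Z$ rejects, then $\ch(\phi_Z)=\fch(\phi_Z)=k+1$.
\end{enumerate}
Moreover, a single finite system with $k+1$ choices satisfies all formulae $\phi_Z$.
\end{theorem}

Fix incomparable coalitions $C,D\in\F$. Both are nonempty. In the proof of the theorem, all structures are over $\{\varnothing,C,D\}$. Let $r=k^{|C|}$, and list the profiles in $\{1,\dots,k\}^C$ as $\s^1,\dots,\s^r$.

Given a finite set of {\em labels}, take a variable $p_\lambda$ for each label $\lambda$. Write $[\lambda]$ for $p_\lambda\wedge\bigwedge_{\mu\ne\lambda}\neg p_\mu$, and $[S]$ for $\bigvee_{\lambda\in S}[\lambda]$. A state {\em has label} $\lambda$ if it satisfies $[\lambda]$.

\subsubsection*{Using Up the Choices}

A coalition that can achieve $r$ incompatible goals has no profile left with which to abstain.

\begin{lemma}\label{saturation}
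Consider a structure with at most $k$ choices in which no state satisfies two of the formulae $\psi_1,\dots,\psi_r$. Suppose that $u\vDash\H_C\psi_i$ for each $i$. Then there are exactly $k$ choices, each $\psi_i$ holds at some successor of $u$, and each successor of $u$ satisfies some $\psi_i$.
\end{lemma}
\begin{proof}
By regularity, each profile of $C$ is used by some transition from $u$. So each $\psi_i$ holds at a successor of $u$, and witnesses for different formulae $\H_C\psi_i$ are different. Since $|V^C|\le r$ and $C\ne\varnothing$, these witnesses exhaust $V^C$, and $|V|=k$. Thus, every transition from $u$ uses one of them.
\end{proof}

The following formula generalizes the door example. Its labels are $0,\dots,r$:
$$
\theta=\K_\varnothing\bigwedge_{i=1}^r\H_C\bigl([i]\wedge\neg\K_D\neg[0]\bigr).
$$

\begin{lemma}\label{theta}
$\ch(\theta)=\fch(\theta)=k+1$.
\end{lemma}
\begin{proof}
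Suppose that a structure with at most $k$ choices satisfies $\theta$. By Lemma~\ref{saturation}, the target of every transition has a nonzero label and is $\equiv_D$-related to a state with label $0$. By the square condition, that state is also the target of a transition, a contradiction. So $\ch(\theta)>k$ by Lemma~\ref{history structure}.

Now take states $0,\dots,r$, each with itself as its label, and choices $0,\dots,k$. Let $\equiv_C$ be equality and $\equiv_D$ be total. From any state, a profile extending $\s^i$ leads to state $i$, and a profile in which some member of $C$ chooses $0$ leads to all states. The square condition is trivial for $C$. For $D$, it is met by changing the choice of one agent in $C\setminus D$ to $0$. This structure satisfies $\theta$, so $\fch(\theta)\le k+1$ by Lemma~\ref{realization}.
\end{proof}

If $C$ is a singleton, then $\theta$ has exactly $k$ know-how subformulae. Hence, with two or more agents, the bound of $m+1$ choices in Theorem~\ref{upper theorem} is attained for every $m\ge1$.

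\subsubsection*{Tiles}

First, we replace $Z$ by a machine $Z'$ with a single tape whose cells are $0,1,2,\dots$. It starts on cell $0$ of a blank tape in a non-halting state, never leaves the tape, and halts only on cell $0$. It simulates $Z$ and accepts, rejects, or runs forever as $Z$ does. After simulating step $i$, it walks to cell $i$ and then to cell $0$ before it continues. A unary counter on a separate track suffices for this.

An {\em excursion} is a finite interval of moments during which the head of $Z'$ is not on cell $0$ and immediately after which it is. By construction,
\begin{equation}\label{excursion}
\mbox{if $Z$ makes at least $n\geq 1$ steps, then some excursion contains at least $n$ moments.}
\end{equation}

Let $\Gamma$ consist of the tape symbols of $Z'$, the {\em head symbols} (pairs of a machine state and a tape symbol), and a new symbol $\#$. Let $c_y(x)\in\Gamma$ describe cell $x$ at moment $y$, with a halting configuration repeated forever. Put $c_y(-1)=\#$. From $Z'$ one can compute a function $\delta:\Gamma^3\to\Gamma$ such that
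$$
c_{y+1}(x)=\delta\bigl(c_y(x-1),c_y(x),c_y(x+1)\bigr)\quad\mbox{for all }x,y\ge0.
$$

\begin{definition}
A tile is a tuple $\tau=(\alpha,\beta,\gamma,i,e)\in\Gamma^3\times\mathbb{Z}_3\times\{0,1\}$ in which $\beta$ is not a rejecting head symbol. We call $\beta$ its center and $i$ its color. For a tile $\tau'=(\alpha',\beta',\gamma',i',e')$, let
\begin{enumerate}
\item $\tau'\in\Right(\tau)$ if $\alpha'=\beta$, $\beta'=\gamma$, $i'=i+1$, $e'=e$, and $\gamma'$ is blank in case $e=1$,
\item $\tau'\in\Up(\tau)$ if $\beta'=\delta(\alpha,\beta,\gamma)$, $i'=i$, and $\alpha'=\#$ in case $\alpha=\#$,
\item $\tau'\in\Near(\tau)$ if $\tau'\in\Right(\tau)$ or $i'\ne i+1$.
\end{enumerate}
\end{definition}

Put $T(x,y)=(c_y(x-1),c_y(x),c_y(x+1),x\bmod3,e)$, where $e=1$ iff $y=0$. Then $T(0,0)$ is a tile. If $Z$ does not reject, then every $T(x,y)$ is a tile, $T(x+1,y)\in\Right(T(x,y))$, and $T(x,y+1)\in\Up(T(x,y))$.

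\begin{lemma}\label{strip}
Let tiles $\tau_{x,y}$ be given for $x\ge0$ and $0\le y\le n$. Suppose that $\tau_{0,0}=T(0,0)$, that $\tau_{x+1,y}\in\Right(\tau_{x,y})$, and that $\tau_{x,y+1}\in\Up(\tau_{x,y})$ for $y<n$. Then $\tau_{x,y}$ and $T(x,y)$ have the same first three entries.
\end{lemma}
\begin{proof}
We use induction on $y$. Row $0$ is determined by $\tau_{0,0}$ and $\Right$, because $e=1$. Given row $y$, relation $\Up$ determines all centers in row $y+1$ and the first entry of $\tau_{0,y+1}$. Each remaining entry among the first three equals the center of an adjacent tile, by the definition of $\Right$.
\end{proof}

The labels of the next formula are the tiles and the numbers $2,\dots,r$. Define
\begin{align*}
\chi_\tau&=\K_C[\tau]\wedge\K_D[\Near(\tau)]\wedge\neg\K_C\K_D\neg[\Right(\tau)]
\wedge\H_C[\Up(\tau)]\wedge\bigwedge_{i=2}^r\H_C[i],\\
\chi_Z&=[T(0,0)]\wedge\K_\varnothing\bigwedge_{\tau}([\tau]\to\chi_\tau),
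\end{align*}
where $\tau$ ranges over the tiles. A {\em tile state} is a state whose label is a tile.

\subsubsection*{From Models to Computations}

\begin{lemma}\label{column}
Suppose that $u_0\vDash\chi_Z$ in a structure with at most $k$ choices. Then
\begin{enumerate}
\item there are exactly $k$ choices, and each tile state has a successor that is a tile state,
\item for each path through tile states $u_0,u_1,\dots,u_n$, the label of $u_n$ has center $c_n(0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each state with label $\tau$ satisfies $\chi_\tau$. Apply Lemma~\ref{saturation} to such a state and the formulae $[\Up(\tau)],[2],\dots,[r]$. This proves the first statement and also shows that
\begin{equation}\label{up equation}
\mbox{any tile state that succeeds a state with label $\tau$ has its label in $\Up(\tau)$.}
\end{equation}
In particular, the color is constant along any path of tile states.

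For the second statement, we construct for each $x\ge0$ a path through tile states $u_{x,0},\dots,u_{x,n}$, with labels $\tau_{x,0},\dots,\tau_{x,n}$. Let $u_{0,y}=u_y$. Suppose that path $x$ is constructed. The third conjunct of $\chi_{\tau_{x,n}}$ gives states $v_n$ and $u_{x+1,n}$ such that
$$
u_{x,n}\equiv_C v_n\equiv_D u_{x+1,n}
$$
and the label of $u_{x+1,n}$ is in $\Right(\tau_{x,n})$. Apply Lemma~\ref{lifting} first to $C$ and then to $D$. This gives paths through $v_0,\dots,v_n$ and through $u_{x+1,0},\dots,u_{x+1,n}$ such that $u_{x,y}\equiv_C v_y\equiv_D u_{x+1,y}$ for each $y$.

By the first conjunct of $\chi_{\tau_{x,y}}$, state $v_y$ has label $\tau_{x,y}$. By the second conjunct, applied at $v_y$, state $u_{x+1,y}$ has a label $\tau_{x+1,y}\in\Near(\tau_{x,y})$. So path $x+1$ consists of tile states. Its color exceeds that of path $x$ by one at $y=n$, and hence at every $y$. Thus, $\tau_{x+1,y}\in\Right(\tau_{x,y})$ by the definition of $\Near$.

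By this and~(\ref{up equation}), Lemma~\ref{strip} applies. Therefore, $\tau_{0,n}$ has center $c_n(0)$.
\end{proof}

A finite system has infinitely many histories, so the grid just constructed does not by itself force many states. The excursions do.

\begin{lemma}\label{pumping}
Suppose that a system with set of states $W$ and at most $k$ choices satisfies $\chi_Z$. Then it has exactly $k$ choices, $Z$ does not reject, and every excursion contains at most $|W|$ moments.
\end{lemma}
\begin{proof}
Let $h\Vdash\chi_Z$, and apply Lemma~\ref{column} to the structure of histories. There are exactly $k$ choices. The label of a history depends only on its last state, so $h$ can be extended forever through tile states $w_0=hd(h),w_1,w_2,\dots$ of the system. In {\em every} such extension, the label of $w_n$ has center $c_n(0)$. No center is a rejecting head symbol, so $Z$ does not reject.

Suppose that an excursion contains more than $|W|$ moments. Then $w_i=w_j$ for two of its moments $i<j$. Follow the extension up to $w_i$, and then repeat the cycle from $w_i$ to $w_j$ forever. This is another extension of $h$ through tile states. From moment $i$ on, none of its centers is a head symbol. Hence, the head is never on cell $0$ after moment $i$, contrary to the definition of an excursion.
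\end{proof}

\subsubsection*{From Computations to Models}

\begin{lemma}\label{grid}
If $Z$ does not reject, then a structure with $k$ choices satisfies $\chi_Z$. If $Z$ accepts, then this structure can be taken finite.
\end{lemma}
\begin{proof}
We define index sets $I$ and $J$, each with a successor map $z\mapsto z^+$. If $Z$ runs forever, let $I=J=\mathbb{N}$ and $z^+=z+1$. If $Z'$ accepts at moment $n\ge1$, let $I=\{0,\dots,n+4\}$ and $J=\{0,\dots,n\}$. Again $z^+=z+1$, except that $(n+4)^+=n+2$ in $I$ and $n^+=n$ in $J$. In this case no cell beyond $n$ is visited, so $T(n+5,y)=T(n+2,y)$. Also, $T(x,n+1)=T(x,n)$. Thus, in both cases, for all $x\in I$ and $y\in J$,
\begin{equation}\label{grid equation}
T(x^+,y)\in\Right(T(x,y))\quad\mbox{and}\quad T(x,y^+)\in\Up(T(x,y)).
\end{equation}

The states are the triples in $I\times J\times\{0,1\}$ and the {\em sinks} $2,\dots,r$. The {\em position} of $(x,y,0)$ is $(x,y)$, and that of $(x,y,1)$ is $(x^+,y)$. A triple with position $(x,y)$ has label $T(x,y)$, and sink $i$ has label $i$. Two triples are $\equiv_C$-related if they have the same position. They are $\equiv_D$-related if their first two coordinates agree. Each sink is alone in its class for both relations.

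The choices are $1,\dots,k$. From $(x,y,d)$, a profile extending $\s^1$ leads to $(x,y^+,d)$, and a profile extending $\s^i$ with $i\ge2$ leads to sink $i$. Each sink leads to itself under all profiles.

The square condition is trivial for transitions into sinks. Consider a transition from $(x,y,d)$ to $(x,y^+,d)$ and a state related to its target by $\equiv_C$ or $\equiv_D$. That state has the form $(x',y^+,d')$. The same profile leads to it from $(x',y,d')$, which is related to $(x,y,d)$ by the same relation. So we have a structure.

Let $u$ be a triple with position $(x,y)$ and label $\tau$. We check $\chi_\tau$ at $u$. The first conjunct holds by the definition of $\equiv_C$. By~(\ref{grid equation}), the other member of the $\equiv_D$-class of $u$ either has its label in $\Right(\tau)$ or has color one less than $\tau$. Since colors are taken modulo $3$, both this label and $\tau$ are in $\Near(\tau)$. This gives the second conjunct. The third holds because $u\equiv_C(x,y,0)\equiv_D(x,y,1)$. Profile $\s^1$ leads from position $(x,y)$ to position $(x,y^+)$, so it is a witness for $\H_C[\Up(\tau)]$. Profile $\s^i$ is a witness for $\H_C[i]$. Therefore, $(0,0,0)\vDash\chi_Z$.
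\end{proof}

\subsubsection*{Lower Bound: Final Steps}

To prove Theorem~\ref{lower theorem}, let $\phi_Z=\chi_Z\vee\theta$. By Lemma~\ref{theta}, one finite system with $k+1$ choices satisfies all these formulae. By the same lemma, $\phi_Z$ is equivalent to $\chi_Z$ in systems with at most $k$ choices. Hence, $k\le\ch(\phi_Z)\le\fch(\phi_Z)\le k+1$ by Lemma~\ref{pumping}.

If $Z$ accepts, then $\fch(\phi_Z)=k$ by Lemmas~\ref{grid} and~\ref{realization}. The bound on the number of states follows from Lemma~\ref{pumping} and~(\ref{excursion}). If $Z$ runs forever, then $\ch(\phi_Z)=k$ by Lemmas~\ref{grid} and~\ref{realization}. The excursions are then arbitrarily long, so $\fch(\phi_Z)>k$ by Lemma~\ref{pumping}. If $Z$ rejects, then $\ch(\phi_Z)>k$ by Lemma~\ref{pumping}. Theorem~\ref{lower theorem} follows.

\medskip

Let $L_k$ be the set of formulae in $\Phi(\F)$ that hold at all histories of all systems with at most $k$ choices. Define $L_k^{\rm fin}$ in the same way, using only systems with finitely many states.

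\begin{corollary}\label{hierarchy}
If $\F$ is wild, then
$$
L_1^{\rm fin}\supsetneq L_1\supsetneq L_2^{\rm fin}\supsetneq L_2\supsetneq\cdots.
$$
Each $L_k$ is $\Sigma^0_1$-complete. Each $L_k^{\rm fin}$ is $\Pi^0_1$-complete, and hence not recursively axiomatizable. The intersection of the chain is decidable and consists of the formulae in $\Phi(\F)$ valid in all systems.
\end{corollary}
\begin{proof}
The inclusion $L_k\supseteq L_{k+1}^{\rm fin}$ and the last statement follow from Theorem~\ref{upper theorem}. By Theorem~\ref{lower theorem}, formula $\neg\phi_Z$ is in $L_k$ iff $Z$ rejects, is in $L_k^{\rm fin}$ iff $Z$ does not accept, and is never in $L_{k+1}^{\rm fin}$. This gives strictness and hardness.

For a fixed finite $V$, represent $M$ by one binary relation for each profile in $V^\A$. Then Definition~\ref{structure} is a first-order sentence, and each condition $u\vDash\phi$ translates effectively into a first-order formula. By Lemmas~\ref{history structure} and~\ref{realization}, set $L_k$ is recursively enumerable.

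To enumerate the complement of $L_k^{\rm fin}$, it suffices to decide whether a given finite system satisfies a given formula. This is a standard automata argument; compare~\cite{ms,deg}. View a history as a word with letters $w_0,(\s_1,w_1),\dots,(\s_n,w_n)$. By induction, the histories satisfying a formula form an effectively regular language. For $\K_C$, this is because $\approx_C$ is either total or defined letter by letter. For $\H_C\psi$ and a fixed $\s\in V^C$, the histories all of whose one-letter extensions agreeing with $\s$ satisfy $\psi$ form an effectively regular language. Apply the operation for $\K_C$ to it, and take the union over $\s$. Finally, emptiness of regular languages is decidable.
\end{proof}

\section{Tame Families}\label{tame section}

\begin{theorem}\label{tame theorem}
If $\F$ is tame, then $\ch(\phi)=\fch(\phi)$ for each $\phi\in\Phi(\F)$, and this value is computable from $\phi$. In particular, this holds for the full language with one agent.
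\end{theorem}

A tame family either is a chain under inclusion or omits the empty coalition. In each case we construct a quotient that keeps the square condition without adding a choice. Fix $\phi\in\Phi(\F)$, and define $\Sigma$ and types as in Section~\ref{upper section}.

Consider a structure with choices $1,\dots,k$ and its literal assignment. Let $f$ map its states onto a set $U'$ so that $f(u)$ determines $t_u$. Let relations $\equiv'_C$ on $U'$ satisfy condition~1 of Definition~\ref{structure} and
\begin{equation}\label{sandwich}
u\equiv_C v\ \Longrightarrow\ f(u)\equiv'_C f(v)\ \Longrightarrow\ t_u\simeq_C t_v.
\end{equation}
The {\em quotient} has states $U'$, these relations, and the transitions $(f(u),\s,f(v))$ for $(u,\s,v)\in M$. Variable $p$ holds at $f(u)$ iff $p\in t_u$.

\begin{lemma}\label{quotient}
If the quotient satisfies the square condition, then it is a structure, and $f(u)\vDash\phi$ iff $u\vDash\phi$.
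\end{lemma}
\begin{proof}
Assign type $t_u$ to $f(u)$, and recall that the literal assignment is correct by Lemma~\ref{natural}. Regularity, (L3), and (L5) pass to the quotient by taking images of the states and transitions that they provide. Condition (L4) holds because each transition of the quotient is an image. Condition (L1) holds by definition, and (L2) by~(\ref{sandwich}). Now apply Lemma~\ref{truth}.
\end{proof}

\begin{lemma}\label{chain}
Suppose that $\F$ is a chain and that a structure with $k$ choices satisfies $\phi$. Then so does a finite structure with $k$ choices whose size is bounded by a computable function of $k$ and $\phi$.
\end{lemma}
\begin{proof}
Let $C_1\subsetneq\dots\subsetneq C_q$ be the nonempty members of $\F$. Define
$$
f_{q+1}(u)=t_u,\qquad f_i(u)=\{f_{i+1}(v)\mid v\equiv_{C_i}u\}\quad\mbox{for }i=q,\dots,1,
$$
and let $f(u)=(f_1(u),\dots,f_{q+1}(u))$. The size of the range of $f$ is computably bounded. Two tuples are $\equiv'_{C_i}$-related if their first $i$ coordinates agree, and $\equiv'_\varnothing$ is total. The first implication in~(\ref{sandwich}) holds because $u\equiv_{C_i}v$ implies $u\equiv_{C_l}v$ for all $l\le i$.

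We claim that if $f(u)\equiv'_{C_i}f(v)$, then $f(u')=f(v)$ for some $u'\equiv_{C_i}u$. Let $u_i=u$. Suppose that $i\le l\le q$ and that $f(u_l)$ agrees with $f(v)$ in the first $l$ coordinates. Then $f_{l+1}(v)\in f_l(v)=f_l(u_l)$. So there is $u_{l+1}\equiv_{C_l}u_l$ with $f_{l+1}(u_{l+1})=f_{l+1}(v)$. The first $l$ coordinates are unchanged by this step. Hence, $u'=u_{q+1}$ proves the claim.

The claim and (L2) give the second implication in~(\ref{sandwich}) for nonempty coalitions. For the empty coalition, (L2) alone gives it. For the square condition, let $(u,\s,v)\in M$ and $f(v)\equiv'_{C_i}f(z)$. By the claim, choose $v'\equiv_{C_i}v$ with $f(v')=f(z)$. Complete the square for $v'$ in the original structure and take its image. Lemma~\ref{quotient} now applies.
\end{proof}

\begin{lemma}\label{no empty}
The conclusion of Lemma~\ref{chain} also holds if $\varnothing\notin\F$ and a structure with $k$ choices satisfies $\phi$.
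\end{lemma}
\begin{proof}
By Lemma~\ref{realization}, formula $\phi$ holds at a history of length zero in a system with $k$ choices. Consider the structure of histories of this system. For $h=(w_0,\s_1,\dots,w_n)$ with prefixes $h_0,\dots,h_n$, let
$$
f(h)=(t_{h_0},\s_1,t_{h_1},\dots,\s_n,t_{h_n}).
$$
We say that this sequence has length $n$. Two sequences are $\equiv'_C$-related if they have the same length, corresponding types are $\simeq_C$-related, and corresponding profiles agree on $C$. Since every $C\in\F$ is nonempty, (\ref{sandwich}) follows from (L2).

Each transition of the quotient appends a profile and a type. Suppose that $f(h::\s::w)\equiv'_C f(h')$. Then $h'$ has the form $h''::\s'::w'$, where $f(h)\equiv'_C f(h'')$ and $\s=_C\s'$. The transition $(f(h''),\s',f(h'))$ completes the square. By Lemma~\ref{quotient}, the quotient is a structure in which $\phi$ holds at a sequence of length zero.

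Let $d$ be the nesting depth of know-how modalities in $\phi$. Delete all sequences of length greater than $d$. Redirect the transitions from sequences of length $d$ to a new state, which leads to itself under all profiles and is alone in each of its classes. The result is a structure of computably bounded size. The relations $\equiv'_C$ preserve length, and transitions between sequences increase it by one. So, by induction on formulae, the change does not affect formulae of know-how depth at most $d-n$ at sequences of length $n$. In particular, $\phi$ is still satisfied.
\end{proof}

Lemmas~\ref{chain} and~\ref{no empty}, together with Lemmas~\ref{history structure} and~\ref{realization}, give $\ch(\phi)=\fch(\phi)$. By Theorem~\ref{upper theorem}, this value is either $\infty$ or at most $m+1$. It can therefore be found by inspecting, for each $k\le m+1$, all structures with $k$ choices up to the computable size bound. This proves Theorem~\ref{tame theorem}.

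\section{Conclusion}

For finitely many agents, the axioms of Naumov and Tao are complete for finite systems, and passing to a finite system costs at most one choice. That choice is sometimes unavoidable exactly when the language has the empty coalition and two incomparable coalitions. For such languages, the least number of choices is computable to within one but not exactly, and the finite systems with a bounded number of choices have no recursive axiomatization. The logics $L_k$ remain recursively enumerable by Corollary~\ref{hierarchy}. We leave open the problem of finding explicit axioms for them.

\begin{thebibliography}{99}

\bibitem{aa} T. {\AA}gotnes and N. Alechina. Coalition logic with individual, distributed and common knowledge. {\em Journal of Logic and Computation} 29(7), 2019.

\bibitem{areces} C. Areces, P. Barcel\'o, V. Cassano, P. F. Castro, S. Demri, and R. Fervari. Satisfiability for knowing how over linear plans is NP-complete. arXiv:2605.19819, 2026.

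\bibitem{dima} C. Dima. Revisiting satisfiability and model-checking for CTLK with synchrony and perfect recall. In {\em CLIMA 2008}, 117--131.

\bibitem{deg} C. Dima, C. Enea, and D. Guelev. Model-checking an alternating-time temporal logic with knowledge, imperfect information, perfect recall and communicating coalitions. arXiv:1006.1414, 2010.

\bibitem{gp} G. Gargov and S. Passy. A note on Boolean modal logic. In {\em Mathematical Logic}, Plenum Press, 1990.

\bibitem{hv} J. Y. Halpern and M. Y. Vardi. The complexity of reasoning about knowledge and time. I. Lower bounds. {\em Journal of Computer and System Sciences} 38(1), 1989.

\bibitem{holyer} I. Holyer. The NP-completeness of edge-coloring. {\em SIAM Journal on Computing} 10(4), 1981.

\bibitem{lm} F. Laroussinie and N. Markey. Satisfiability of ATL with strategy contexts. arXiv:1307.4478, 2013.

\bibitem{lw} Y. Li and Y. Wang. Knowing how to plan. arXiv:2106.11504, 2021.

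\bibitem{meyden} R. van der Meyden. Common knowledge and update in finite environments. {\em Information and Computation} 140(2), 1998.

\bibitem{ms} R. van der Meyden and N. V. Shilov. Model checking knowledge and time in systems with perfect recall. In {\em FSTTCS}, 1999.

\bibitem{nt} P. Naumov and J. Tao. Strategic coalitions with perfect recall. In {\em AAAI}, 2018. arXiv:1707.04298.

\bibitem{pauly} M. Pauly. A modal logic for coalitional power in games. {\em Journal of Logic and Computation} 12(1), 2002.

\bibitem{pratt} V. R. Pratt. Models of program logics. In {\em FOCS}, 1979.

\bibitem{vizing} V. G. Vizing. On an estimate of the chromatic class of a $p$-graph. {\em Diskretnyi Analiz} 3, 1964.

\bibitem{wdh} Z. Wang and R. de Haan. The model checking problem for distributed knowing how is $\Delta^p_2$-complete. arXiv:2606.26709, 2026.

\end{thebibliography}

\end{document}
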